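# Sharp Rates of Convergence of ξ-Greedy Thompson Sampling for Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a function from noisy evaluations by Gaussian process Thompson sampling mixed with uniform exploration. Basu and Ghosh (2017) stated that the probability of proposing a point far from the maximizer at time $t$ is exponentially small. We show that this is false and determine the true rate. For the Gaussian kernel on the $d$-dimensional cube, the probability is $\exp\{-(\kappa+o(1))\,t(\log\log t/\log t)^{2d}\}$. We identify $\kappa$, which depends on the optimality gaps at the vertices and not on the sharpness of the peak. For general kernels we prove a bound that adapts to the peak, and we show that its exponent has the right order for Matérn kernels. Finally, a median of the recent proposals does converge exponentially fast. At small tolerances its exponent can be made arbitrarily close, in ratio, to the best possible for these data.

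## 1 Introduction

Suppose that a continuous function $f$ on a compact set $\mathcal X\subset\mathbb R^d$ can be evaluated only with noise, one point at a time. We wish to locate its unique maximizer
$$x^*=\arg\max_{x\in\mathcal X}f(x).$$
In applications such as hyper-parameter tuning (Snoek et al., 2012), only the final choice is used, so the quantity of interest is the probability that this choice is wrong.

A standard method is Thompson Sampling (TS) with a Gaussian Process (GP) prior. Its theory mostly concerns regret (Russo and Van Roy, 2014; Chowdhury and Gopalan, 2017). Takeno and Iwazaki (2026) prove $\tilde O(\sqrt T)$ regret for smooth priors, and a polylogarithmic bound on the expected number of rounds whose gap exceeds a fixed tolerance. They also show that, without forced exploration, the probability of linear regret may decay only polynomially. Wang et al. (2026) obtain rates for the best query when there is no noise. For finitely many arms, Russo (2020) finds exact posterior exponents for top-two variants of TS.

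To our knowledge, the only large deviation bound for a single iterate on a continuous domain is that of Basu and Ghosh (2017). They replace each Thompson query by a uniform one with probability $\xi$. Their main theorem states that for large $t$ the Thompson proposal $x^t$ satisfies
$$P(\|x^t-x^*\|>\epsilon)\le C\,t^{d/2}\delta_\epsilon^{-d}\exp(-c\,\delta_\epsilon^2t),\tag{1}$$
where $\delta_\epsilon$ is the smallest optimality gap outside the $\epsilon$-ball around $x^*$.

The bound (1) overlooks narrow spikes. A posterior draw can rise above $f(x^*)$ on a set so small that only $o(t)$ observations fall in it. We compute the cost of the cheapest spike and obtain three results.

1. For the Gaussian kernel, the main example of Basu and Ghosh, we find the exact logarithmic asymptotics of the left side of (1), including the constant. The result holds for every sufficiently smooth $f$, and it allows estimated kernel parameters and truncated feature maps.
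2. For a larger class of kernels than theirs, we prove a valid replacement for (1), uniformly in $\epsilon$. We give a matching lower bound for Matérn kernels and show that (1) fails for every universal kernel.
3. We recover exponential convergence by changing only the output of the algorithm. We also determine the optimal exponent as $\epsilon\to0$.

Section 2 describes the algorithm and states the theorems. Section 3 collects preliminary results, and Section 4 proves the theorems. Section 5 works out two examples and Section 6 concludes. The lemmas are proved in the Appendix.

## 2 Thompson Sampling Algorithm and the Main Results

We take $\mathcal X=[0,1]^d$ with Lebesgue measure $\mu$. Integrals and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to $(\mathcal X,\mu)$. The noise variance $\sigma^2$ is known; see Remark 1 for the case where it is estimated.

### 2.1 Gaussian Processes and Kernel Functions

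Priors are centered GPs with continuous paths. We write $H$ for the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and call $k$ *universal* if $H$ is dense in $C(\mathcal X)$. One universal kernel is the Gaussian (RBF) kernel
$$k_\ell(x,y)=\ell_0^2\exp\Big(-\sum_{i=1}^d\frac{(x_i-y_i)^2}{2\ell_i^2}\Big).$$
Another is the Matérn kernel of order $\nu>0$, whose RKHS is the Sobolev space $W_2^{\nu+d/2}(\mathcal X)$ with an equivalent norm.

### 2.2 ξ-Greedy Thompson Sampling

Fix $\xi\in(0,1)$. Let $b_i\sim\mathrm{Bernoulli}(\xi)$, $z_i\sim\mu$ and $\zeta_i\sim N(0,\sigma^2)$ be independent.

**Algorithm 1.** For $t=0,1,2,\dots$:

1. Draw $g_t$ from the posterior $\Pi_t$ given $(w_i,y_i)_{i\le t}$, and let $x^t$ be a maximizer of $g_t$.
2. Put $w_{t+1}=z_{t+1}$ if $b_{t+1}=1$, and $w_{t+1}=x^t$ otherwise.
3. Observe $y_{t+1}=f(w_{t+1})+\zeta_{t+1}$.

Ties are broken measurably. Let $\mathcal F_t$ be the history just before $g_t$ is drawn, and let $P_f$ be the law of the run for a given $f$. Basu and Ghosh begin with finitely many uniform queries. These change the exponents in our proofs by $O(1)$, so we omit them.

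### 2.3 Hyper-Parameters and Posterior Sampling

We consider two ways of forming $\Pi_t$.

**Assumption 1.** The prior used at time $t$ has an RBF kernel whose parameters $\ell$ are $\mathcal F_t$-measurable and lie in a fixed compact subset of $(0,\infty)^{d+1}$. Its Mercer expansion is either kept whole or truncated to its $m_t\ge(\log t)^d$ leading terms.

**Assumption 2.** The prior is a fixed $\Pi=GP(0,k)$, where $k\ne0$ and
$$k(x,x)+k(y,y)-2k(x,y)\le C\|x-y\|^{2\gamma}$$
for some $C$ and $\gamma>0$.

### 2.4 Main Results

Write $f^*=f(x^*)$, $\Delta=f^*-f$ and $A_\epsilon=\{x\in\mathcal X:\|x-x^*\|>\epsilon\}$. We only consider $\epsilon>0$ for which $A_\epsilon$ is nonempty; it then contains a vertex of $\mathcal X$. Define
$$p_t(\epsilon)=P_f(x^t\in A_\epsilon),\qquad \delta_\epsilon=\inf_{A_\epsilon}\Delta,\qquad D_\epsilon=\min\{\Delta(x):x\in A_\epsilon\text{ is a vertex}\},$$
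$$L_t=\frac{\log t}{\log\log t},\qquad r_t=\frac{t}{L_t^{2d}}.$$
Let $\mathcal P_n$ be the polynomials of total degree at most $n$. With $\phi(v)=1-e^{-v^2/4}$, put
$$F_n(a)=\min\Big\{\int\phi(q):q\in\mathcal P_n,\ \|q\|_\infty=a\Big\},\qquad \kappa_d(a)=\lim_{n\to\infty}n^{2d}F_n(a).$$
Lemma 2 shows that the limit exists and that
$$\frac{(2d)!}{2^d}\big(1-e^{-a^2/4}\big)\le\kappa_d(a)\le\frac{(2d)!}{2^d}\cdot\frac{a^2}{4}.\tag{2}$$

**Theorem 1.** *Let Assumption 1 hold, and let $f\in C^{d+1}(\mathcal X)$ have a unique maximizer. If no vertex is at distance exactly $\epsilon$ from $x^*$, then*
$$\lim_{t\to\infty}\frac{-\log p_t(\epsilon)}{r_t}=\xi\,\kappa_d(D_\epsilon/\sigma).$$

This covers almost every sample path of an RBF prior. Such paths are smooth, and under a universal kernel the maximizer is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

For a general kernel, the rate is expressed through
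$$v_t=\sup_{0\ne u\in H}\frac{\|u\|_\infty^2}{\|u\|_H^2+\xi t\sigma^{-2}\|u\|_2^2}.$$

**Theorem 2.** *Let Assumption 2 hold. Then $v_t=O(t^{-2\gamma/(2\gamma+d)})$, and the following hold for $\Pi$-almost every $f$ with a unique maximizer.*

*(a) There are $C$ and $T$ such that, for all $t\ge T$ and all $\epsilon$,*
$$p_t(\epsilon)\le t^C\exp\Big(-\frac{\min(\delta_\epsilon,\sigma)^2}{256\,v_t}\Big).$$

*(b) If $k$ is universal, then $\log p_t(\epsilon)=o(t)$ for every $\epsilon$.*

*(c) If $k$ is Matérn of order $\nu$ and $\alpha=2\nu/(2\nu+d)$, then for every $\epsilon$ and all large $t$,*
$$c_1\min(\delta_\epsilon,\sigma)^2(\xi t)^\alpha\le-\log p_t(\epsilon)\le c_2\,\delta_\epsilon^2(\xi t)^\alpha .$$
*The constants $c_1,c_2>0$ depend only on $k$, $d$ and $\sigma$.*

Now fix $\beta\in(0,1)$. Let $\hat x^t$ be a *centerpoint* of the proposals $x^j$ with $(1-\beta)t\le j<t$. This means that every closed half-space containing $\hat x^t$ contains at least a fraction $1/(d+1)$ of them. A centerpoint always exists (Rado, 1946), and for $d=1$ it is a median. It plays the role of the most played arm in Bubeck et al. (2011). Define
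$$G(a)=\frac{\xi}{2\sigma^2}\int(a-\Delta)_+^2 .$$

**Theorem 3.** *Let Assumption 2 hold with $k$ universal.*

*(a) For $\Pi$-almost every $f$, the exponent*
$$\Gamma(\epsilon)=\liminf_{t\to\infty}-\tfrac1t\log P_f(\hat x^t\in A_\epsilon)$$
*is positive for every $\epsilon$. Moreover, $\Gamma(\epsilon)\ge(1-\beta-o(1))\,G(\delta_\epsilon)$ as $\epsilon\to0$.*

*(b) Let $\tilde x^t$ be any $\mathcal F_t$-measurable estimator that converges in probability to the maximizer for $\Pi$-almost every objective. For every continuous $f$ with a unique maximizer and every $\epsilon$,*
$$\limsup_{t\to\infty}-\tfrac1t\log P_f(\tilde x^t\in A_\epsilon)\le G(\delta_\epsilon).$$

### 2.5 Discussion

The RBF prior with known parameters and $m_t=t$ features meets the hypotheses of Basu and Ghosh. Since $r_t=o(t)$, Theorem 1 contradicts (1), even if the constants in (1) may depend on $f$ and $\epsilon$.

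The faulty step is the first lemma of their Section 3. It asserts that the least eigenvalue of $(\Phi^T\Phi+\sigma^2I)/t$ stays away from zero, where $\Phi$ is the $t\times m_t$ feature matrix. Taking traces shows that this eigenvalue is at most $\max_xk(x,x)/m_t+\sigma^2/t$, which tends to zero.

Theorem 2 shows what remains of (1). For kernels of finite rank, $v_t=O(1/t)$ and the decay is exponential. The kernel condition of Basu and Ghosh gives $\gamma=1$, and hence an exponent of order at least $t^{2/(2+d)}$. Matérn kernels with $\nu\downarrow1$ show that no larger power holds over their whole class.

Finally, $G(\delta_\epsilon)=O(\epsilon^d\delta_\epsilon^2)$. By Theorem 3(b), no consistent output rule for Algorithm 1 with a universal kernel can have exponent $c\,\delta_\epsilon^2$ with $c$ independent of $\epsilon$.

## 3 Preliminaries

From now on we rescale so that $\sigma=1$. The constants $c,C>0$ may change from line to line.

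Let $H_t$ be the RKHS of the prior used at time $t$, and equip it with the Hilbert norm
$$\|u\|_t^2=\|u\|_{H_t}^2+\sum_{i\le t}u(w_i)^2 .$$
This is the Cameron–Martin space of $\Pi_t$. The posterior mean $\hat f_t$ and standard deviation $s_t$ satisfy
$$\langle\hat f_t,u\rangle_t=\sum_{i\le t}y_iu(w_i),\qquad s_t(x)=\sup_{\|u\|_t\le1}|u(x)|.\tag{3}$$
The second formula extends to linear combinations of function values. The translate of $\Pi_t$ by $u\in H_t$ has relative entropy $\|u\|_t^2/2$ with respect to $\Pi_t$.

We use three elementary facts. The first is the usual change of measure inequality (see Kaufmann et al., 2016): for probability measures $P,Q$ and an event $\mathcal E$,
$$-\log P(\mathcal E)\le\frac{KL(Q\|P)+\log2}{Q(\mathcal E)}.\tag{4}$$

Second, suppose that each of at most $t$ successive events has conditional probability at most $\pi$ given the past. A union bound over subsets gives
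$$P(\text{at least }\rho t\text{ of them occur})\le2^t\pi^{\rho t}.\tag{5}$$

Third, under Assumption 2 let $\mathbb P$ and $\mathbb E$ refer to the joint law in which $f\sim\Pi$. For $Y_t\ge0$ and $c_t>0$,
$$\mathbb EY_t\le c_t\ \text{ for large }t\quad\Longrightarrow\quad E_fY_t\le t^2c_t\ \text{ for large }t,\ \text{for $\Pi$-a.e. }f.\tag{6}$$
This holds because a tail of the series $\sum_tE_fY_t/(t^2c_t)$ has finite mean.

The first lemma applies to $g_t-\hat f_t$ given $\mathcal F_t$, uniformly over histories, since conditioning and truncation only decrease variances.

**Lemma 1.** *Let $W$ be a continuous centered GP with $E(W(x)-W(y))^2\le C_0\|x-y\|^{2\gamma}$. Suppose its standard deviation is at most $s$ on a closed set $S$. There is $C=C(C_0,\gamma,d)$ such that, for $a\ge0$ and $t\ge C$,*
$$P\big(\sup_S|W|>a+1/t\big)\le t^Ce^{-a^2/(2s^2)}+e^{-t}.$$
*If $s\le1/2$, then also $E\sup_S|W|\le Cs\sqrt{\log(1/s)}$.*

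The next lemma says that polynomial spikes are cheapest at the vertices. Related limits for $L^p$ norms appear in Levin and Lubinsky (2015) and Ganzburg (2021). Put
$$S_\rho=\{x\in\mathcal X:x_i\in[\rho,1-\rho]\text{ for some }i\}.$$

**Lemma 2.** *Let $a>0$.*

*(a) Some minimizer in $F_n(a)$ has $q(0)=a$.*

*(b) Every $q\in\mathcal P_n$, $n\ge1$, satisfies $\|q\|_\infty\le Cn^d\|q\|_2$.*

*(c) The limit $\kappa_d(a)$ exists, is continuous in $a$, and satisfies (2).*

*(d) For $0<\rho<1/2$, we have $n^{2d}\inf\{\int\phi(q):q\in\mathcal P_n,\ \max_{S_\rho}|q|\ge a\}\to\infty$.*

At sample size $t$, an RBF space behaves like the polynomials of degree $L_t$. The same degree governs its covering numbers (Kühn, 2011). We will use that $n!\,e^{O(n)}=t^{\lambda+o(1)}$ when $n\sim\lambda L_t$.

**Lemma 3.** *Under Assumption 1 there are a fixed RKHS $(H_\circ,\|\cdot\|_\circ)$ and a function $\chi(x)=e^{-\|x\|^2/(2\bar\ell^2)}$ such that the following hold for $n\ge1$, uniformly over histories.*

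*(a) Every $u\in H_t$ is within uniform distance $e^{Cn}(n!)^{-1/2}\|u\|_{H_t}$ of $\mathcal P_n$.*

*(b) Every $q\in\mathcal P_n$ satisfies $\|q\chi\|_\circ\le e^{Cn}(n!)^{1/2}\|q\|_\infty$.*

*(c) For large $t$ and every $u\in H_\circ$, there is $u'\in H_t$ with $\|u'\|_{H_t}\le\|u\|_\circ$ and $\|u-u'\|_\infty\le t^{-2}\|u\|_\circ$.*

Up to scaling, $v_t$ is the maximal leverage score, or inverse regularized Christoffel function (Pauwels et al., 2018). It controls the posterior variance through operator concentration, an approach also taken by Salgia et al. (2023).

**Lemma 4.** *Under Assumption 2, $v_t=O(t^{-2\gamma/(2\gamma+d)})$. For large $t$ we have $v_t\ge1/t$ and*
$$\mathbb P(\|s_t\|_\infty^2>4v_t)\le t^Ce^{-1/(16v_t)}.$$

## 4 Proofs of the Theorems

### 4.1 Outline

Three sources of randomness cooperate to produce a spike $u$. The noise supplies half of its height, the posterior draw supplies the other half, and the uniform queries partly avoid it. The first two together cost $u(z)^2/4$ per query, and averaging over the queries gives $\phi(u)$. The following lemma shows that there is no cheaper way. Define the seminorm
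$$B_t(h)=\inf_{u\in H_\circ}\big(\|u\|_\circ^2+t\|h-u\|_\infty^2\big)^{1/2}.$$

**Lemma 5.** *Let Assumption 1 hold, and fix $a,\xi'>0$ and $\rho\in(0,1/2)$. Run Algorithm 1 on an objective $h$ with $B_t(h)^2\le r_t/L_t$. Allow the pairs $(b_i,z_i)$ any i.i.d. law with $P(b_i=1,z_i\in\cdot)\ge\xi'\mu$. Then, uniformly over such objectives and laws,*
$$\limsup_{t\to\infty}r_t^{-1}\log P(\|g_t-h\|_\infty\ge a)\le-\xi'\kappa_d(a),$$
$$\lim_{t\to\infty}r_t^{-1}\log P\big(\sup_{S_\rho}|g_t-h|\ge a\big)=-\infty .$$

For Theorem 3, the point is that a spike disappears once it has been queried often enough. A positive fraction of bad proposals requires either that the maximum be underestimated or that the proposals be repeatedly overestimated. Both are exponentially unlikely.

**Lemma 6.** *Let Assumption 2 hold and put $\Lambda(a)=\xi\int(1-e^{-(a-\Delta)_+^2/2})$. For $\Pi$-almost every $f$, all $a>0$ and all $\pi\in(0,1)$,*
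$$\limsup_{t\to\infty}\tfrac1t\log P_f\big(\Pi_t\{g:\max g\le f^*-a\}>\pi\big)\le-\Lambda(a).$$

**Lemma 7.** *Let Assumption 2 hold and $\rho\in(0,1)$. There is $c_0=c_0(\rho,\xi,k)>0$ such that, for every continuous $f$ and $a\in(0,1]$,*
$$\limsup_{t\to\infty}\tfrac1t\log P_f\big(\#\{j<t:g_j(x^j)-f(x^j)\ge a\}\ge\rho t\big)\le-c_0a^2 .$$

### 4.2 Proof of Theorem 1

Write $D=D_\epsilon$. By Jackson's theorem (Timan, 1963), a $C^{d+1}$ function on the cube is within uniform distance $O(n^{-d-1})$ of $\mathcal P_n$. Apply this to $f/\chi$ with $n=\lfloor L_t/2\rfloor$. Lemma 3(b) then gives
$$B_t(f)^2\le t^{1/2+o(1)}+CtL_t^{-2d-2}=O(r_t/L_t^2).\tag{7}$$

**Upper bound on $p_t(\epsilon)$.** Fix $0<\eta<\delta_\epsilon/3$. Choose $\rho$ so small that $S_\rho$ contains a point where $\Delta\le\eta$, and $\Delta\ge D-\eta$ on $A_\epsilon\setminus S_\rho$. The latter is possible because every vertex outside $A_\epsilon$ has a neighborhood disjoint from $A_\epsilon$.

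Suppose that $x^t\in A_\epsilon$ and $\sup_{S_\rho}|g_t-f|<\eta$. Then $g_t(x^t)>f^*-2\eta$, so
$$g_t(x^t)-f(x^t)>\Delta(x^t)-2\eta>\eta .$$
Hence $x^t\notin S_\rho$, and therefore $\|g_t-f\|_\infty\ge D-3\eta$. This shows that
$$p_t(\epsilon)\le P_f\big(\sup_{S_\rho}|g_t-f|\ge\eta\big)+P_f\big(\|g_t-f\|_\infty\ge D-3\eta\big).$$
Lemma 5 applies by (7). Letting $\eta\to0$ gives $\limsup r_t^{-1}\log p_t(\epsilon)\le-\xi\kappa_d(D)$.

**Lower bound on $p_t(\epsilon)$.** After reflecting coordinates, we may assume that $0\in A_\epsilon$ and $\Delta(0)=D$. Fix $a\in(D,3D/2)$ and
$$0<\eta<\min\{1/4,\ D/20,\ (a-D)/3\}.$$
Choose a neighborhood $U\subset A_\epsilon$ of $0$ on which $\Delta\ge7D/8$. Let $n=\lfloor(1-2\eta)L_t\rfloor$, let $q$ be the minimizer in Lemma 2(a), and set
$$u(x)=q(x)\Big(1-\frac1d\sum_ix_i\Big)^{\lfloor\eta L_t\rfloor}\chi(x).$$
Then $|u|\le|q|$. Together with Lemma 3(b), this gives
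$$u(0)=\|u\|_\infty=a,\qquad\int\phi(u)\le F_n(a),\qquad\sup_{\mathcal X\setminus U}|u|\le Ce^{-cL_t},\qquad\|u\|_\circ^2\le t^{1-\eta+o(1)}.\tag{8}$$

Define a law $Q$ for the first $t$ rounds and the final draw by making three changes.

- The law of each $(b_i,z_i)$ is reweighted by $e^{-b_iu(z_i)^2/4}/Z$, where $Z=1-\xi\int\phi(u)$.
- The objective is $h=f+u/2$.
- The final draw is reported as $\tilde g=g_t+u'/2$, with $u'$ from Lemma 3(c).

Let $t_0=\lceil r_t/L_t\rceil$. By (7) and (8), for large $t$ we have $B_j(h)^2\le r_j/L_j$ for all $j\in[t_0,t]$. Apply Lemma 5 with $\xi'=\xi e^{-a^2/4}$ and take a union bound over $j$. With $Q$-probability at least $1-1/t$,
$$\|g_j-h\|_\infty<\eta\qquad\text{for all }t_0\le j\le t.\tag{9}$$

On this event $g_j\le f^*-D/8+\eta$ on $U$, while $g_j(x^*)\ge f^*-\eta-o(1)$. So $x^j\notin U$ for these $j$, and
$$E_Q\sum_{j<t}u(x^j)^2\le a^2(t_0+1)+Cte^{-cL_t}=o(r_t).\tag{10}$$
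On the same event $\tilde g(0)\ge f^*+a-D-\eta-o(1)$, while $\tilde g\le f^*+\eta+o(1)$ off $U$. Thus, with $Q$-probability tending to one, every maximizer of $\tilde g$ lies in $A_\epsilon$.

By the chain rule, the three changes contribute the following amounts to $KL(Q\|P_f)$:
$$-t\log Z-\tfrac14E_Q\sum_{i\le t}b_iu(z_i)^2,\qquad\tfrac18E_Q\sum_{i\le t}u(w_i)^2,\qquad\tfrac18E_Q\|u'\|_t^2 .$$
By Lemma 3(c), $\|u'\|_t^2\le\|u\|_\circ^2+\sum_{i\le t}u(w_i)^2+o(1)$. The sums over the uniform queries therefore cancel. By (8) and (10),
$$KL(Q\|P_f)\le-t\log Z+o(r_t)\le\big(\xi(1-2\eta)^{-2d}\kappa_d(a)+o(1)\big)r_t .$$
Apply (4), then let $\eta\to0$ and $a\downarrow D$. ∎

**Remark 1.** Suppose that $\sigma$ is replaced by an $\mathcal F_t$-measurable estimate in a compact subset of $(0,\infty)$. This amounts to rescaling $\ell_0$ and multiplying $g_t-\hat f_t$ by a factor bounded above and below. The exponent in (14) below and the third entropy term above then change by bounded factors. That term is $O(r_t)$, because $u^2\le a^2\phi(u)/\phi(a)$. Hence $-\log p_t(\epsilon)$ is still of exact order $r_t$.

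### 4.3 Proof of Theorem 2

**(a)** Under $\mathbb P$ and given $\mathcal F_t$, the functions $f$ and $g_t$ are independent draws from $\Pi_t$. This is the observation underlying Russo and Van Roy (2014). So $g_t-f$ is conditionally a centered GP with variance $2s_t^2$.

Put $Y_t=\min(\|g_t-f\|_\infty,1)$. Lemmas 1 and 4 give
$$\mathbb P(Y_t>a+1/t)\le t^Ce^{-a^2/(16v_t)}$$
for $a\in[0,1]$, and the bound is trivial for $a>1$. Since $Y_t^2\le2(Y_t-1/t)_+^2+2/t^2$ and $v_t\ge1/t$, integration gives $\mathbb E\,e^{Y_t^2/(64v_t)}\le t^C$. By (6), for almost every $f$ and all large $t$,
$$E_f\,e^{Y_t^2/(64v_t)}\le t^C.\tag{11}$$
If $x^t\in A_\epsilon$, then $Y_t\ge\min(\delta_\epsilon,1)/2$. Markov's inequality now proves (a).

**(b)** Fix $f$ satisfying (11), and write $\delta=\delta_\epsilon$. Since $v_t$ decays polynomially, $\|g_t-f\|_\infty\to0$ in $P_f$-probability and $\sum_jp_j(\epsilon)<\infty$.

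Choose $x_0\in A_\epsilon$ with $\Delta(x_0)<2\delta$. Let $u\in H$, possibly depending on $t$, satisfy
$$u(x_0)\ge4\delta,\qquad\|u\|_\infty\le5\delta,\qquad|u|\le\eta\le\delta\ \text{ off }A_\epsilon .$$
When $\|g_t-f\|_\infty<\delta/2$, all maximizers of $g_t+u$ lie in $A_\epsilon$. Translating only the final draw by $u$ costs relative entropy $E_f\|u\|_t^2/2$. Hence (4) gives, for large $t$,
$$-\log p_t(\epsilon)\le\|u\|_H^2+\xi t\|u\|_2^2+t\eta^2+O(1).\tag{12}$$

If $k$ is universal, take for $u$ a fixed uniform approximation to a narrow continuous bump of height $9\delta/2$ at $x_0$. Both $\|u\|_2$ and $\eta$ can be made arbitrarily small, which proves (b).

**(c)** The Sobolev interpolation inequality $\|u\|_\infty\le C\|u\|_H^{1-\alpha}\|u\|_2^\alpha$ gives $v_t\le C(\xi t)^{-\alpha}$. The left inequality then follows from (a).

For the right inequality, let $\psi$ be smooth and supported in the unit ball, with $0\le\psi\le\psi(0)=1$. Take
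$$u(x)=4\delta\,\psi\big((x-x_0)/\tau\big),\qquad\tau=(\xi t)^{-1/(2\nu+d)}.$$
For large $t$, this function vanishes off $A_\epsilon$. By scaling, $\|u\|_H^2\le C\delta^2\tau^{-2\nu}$ and $\|u\|_2^2\le C\delta^2\tau^d$. Substitute these in (12) with $\eta=0$. ∎

### 4.4 Proof of Theorem 3

**(a)** Put $\delta=\min(\delta_\epsilon,1)$ and $\rho=\beta/(3d+3)$, and let $0<a<\delta$.

If $\hat x^t\in A_\epsilon$, some closed half-space contains $\hat x^t$ and misses the closed $\epsilon$-ball around $x^*$. For large $t$, at least $2\rho t$ indices $j\in[(1-\beta)t,t)$ then have $x^j\in A_\epsilon$. Each such index satisfies
$$\max g_j\le f^*-a\qquad\text{or}\qquad g_j(x^j)-f(x^j)\ge\delta-a .$$
By (5), the probability that the first alternative occurs at least $\rho t$ times is at most
$$2^t\pi^{\rho t}+\sum_{(1-\beta)t\le j<t}P_f\big(\Pi_j\{g:\max g\le f^*-a\}>\pi\big).$$
Take $\pi$ small and apply Lemma 6. Lemma 7 handles the second alternative. We obtain
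$$\Gamma(\epsilon)\ge\min\{(1-\beta)\Lambda(a),\ c_0(\delta-a)^2\}>0 .$$

Now let $\epsilon\to0$, so that $\delta=\delta_\epsilon\to0$. The set $\{\Delta<\delta\}$ has volume $O(\epsilon^d)$, so $G(\delta)=o(\delta^2)$. We may therefore choose $a=\delta-\sqrt{G(\delta)/c_0}$, which makes the second term in the minimum equal to $G(\delta)$. By the triangle inequality in $L^2$,
$$\sqrt{G(a)}\ge\sqrt{G(\delta)}-C\epsilon^{d/2}(\delta-a)=(1-o(1))\sqrt{G(\delta)}.$$
Since $\Lambda(a)\ge(1-a^2/4)G(a)$, this proves (a).

**(b)** Let $h$ be an objective with a unique maximizer $x_h\in A_\epsilon$, for which both $\tilde x^t$ and $x^t$ converge in probability to $x_h$. Then $P_h(\tilde x^t\in A_\epsilon)\to1$. The relative entropy of $P_h$ with respect to $P_f$ on $\mathcal F_t$ is $\frac12E_h\sum_{i\le t}(f-h)(w_i)^2$. By (4),
$$\limsup_{t\to\infty}-\tfrac1t\log P_f(\tilde x^t\in A_\epsilon)\le\tfrac\xi2\|f-h\|_2^2+\tfrac{1-\xi}2(f-h)(x_h)^2 .$$

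Fix $x_0\in A_\epsilon$ and $\eta>0$, and put
$$h_0(x)=\min\{f(x),f(x_0)\}-\eta\|x-x_0\|.$$
Its unique maximizer is $x_0$, and $h_0(x_0)=f(x_0)$. Since $k$ is universal, $\Pi$ has full support in $C(\mathcal X)$. By Theorem 2(a) and the hypothesis on $\tilde x^t$, we can choose objectives $h$ as above that converge uniformly to $h_0$. Their maximizers converge to $x_0$.

The upper limit is therefore at most $\frac\xi2\|f-h_0\|_2^2$, which tends to $G(\Delta(x_0))$ as $\eta\to0$. Finally let $\Delta(x_0)\to\delta_\epsilon$. ∎

## 5 Examples

Let $f(x)=-\lambda\|x-x^*\|^2$, with $x^*$ the center of the cube and $\epsilon<1/2$. We restore $\sigma$ and write $V_d$ for the volume of the unit ball. Under Assumption 1,
$$-\log p_t(\epsilon)\sim\xi\,\kappa_d\Big(\frac{\lambda d}{4\sigma}\Big)r_t,\qquad\text{whereas}\qquad G(\delta_\epsilon)=\frac{4V_d\,\xi\lambda^2\epsilon^{d+4}}{(d+2)(d+4)\sigma^2}.$$
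The exponent of the last proposal does not involve $\epsilon$, because its most likely error is a jump to a corner. Since $L_t$ grows slowly, this limit need not be a good numerical approximation at moderate $t$.

Basu and Ghosh simulate positive multiples of a fixed bell-shaped function and observe slower convergence for smaller multiples. This is consistent with Theorem 1. Scaling $f$ changes $\delta_\epsilon$ and $D_\epsilon$ in the same proportion, so that experiment cannot tell which of the two controls the rate.

## 6 Conclusion

Under a universal kernel, a single proposal of $\xi$-greedy Thompson Sampling does not converge exponentially fast. We found its exact logarithmic rate for the RBF kernel and the exact order for Matérn kernels. A centerpoint of recent proposals converges exponentially, and as $\epsilon\to0$ its exponent is within a factor $1-\beta$ of the optimum. We have not identified the constant in the Matérn case, or the best exponent of an output rule at a fixed $\epsilon$.

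## Appendix

### Proof of Lemma 1

We use Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007). Take a $t^{-3/\gamma}$-net of $S$ with at most $t^C$ points. A union bound over the net gives the first term.

Increments of $W$ over distances at most $t^{-3/\gamma}$ have variance $O(t^{-6})$. By Dudley's bound, their supremum has mean $O(t^{-3}\sqrt{\log t})$. By Borell–TIS, it exceeds $1/t$ with probability at most $e^{-t}$ for $t\ge C$.

The last assertion is Dudley's bound on $S$, whose diameter in the canonical metric is at most $2s$. ∎

### Proof of Lemma 2

**(a)** Let $q$ be a minimizer. After a change of sign, $q(x)=a$ for some $x$. The coordinate hyperplanes through $x$ cut the cube into boxes having $x$ as a vertex. On one of these boxes the average of $\phi(q)$ is at most $F_n(a)$. Compose $q$ with an affine map of the cube onto this box that sends $0$ to $x$.

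**(b)** The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has maximum modulus $\sqrt{2j+1}$, attained at $0$. Expanding in products of these polynomials gives
$$\max_{0\ne q\in\mathcal P_n}\frac{\|q\|_\infty^2}{\|q\|_2^2}=K_n:=\sum_{j_1+\dots+j_d\le n}\ \prod_i(2j_i+1)\sim\frac{2^dn^{2d}}{(2d)!}.$$

**(c)** For $|v|\le a$ we have $\phi(a)v^2/a^2\le\phi(v)\le v^2/4$. Hence $\phi(a)/K_n\le F_n(a)\le a^2/(4K_n)$. Also $F_n(a)\le F_n(\lambda a)\le\lambda^2F_n(a)$ for $\lambda\ge1$. So (2) and continuity will follow once the limit is shown to exist.

Fix $\eta\in(0,1)$, and let $q$ be as in (a). For an integer $M\ge1$, put $J=M\lceil\eta n\rceil$. Write $x_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$, and define
$$\tilde q(x)=q(\sin^2M\theta_1,\dots,\sin^2M\theta_d)\prod_i\Psi(x_i),\qquad\Psi(\sin^2\theta)=\frac{\sin^2J\theta}{J^2\sin^2\theta}.$$
This is a polynomial in $x$ of degree at most $Mn+dJ$. We have $\Psi(0)=1$ and $0\le\Psi(v)\le\min\{1,1/(J^2v)\}$, so $\tilde q(0)=\|\tilde q\|_\infty=a$.

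On the region where all $\theta_i\le\eta/M$, substitute $x_i'=\sin^2M\theta_i$. There
$$\frac{dx_i}{dx_i'}=\frac{\sin2\theta_i}{M\sin2M\theta_i}\le\frac{2\eta}{M^2\sin2\eta}.$$
So this region contributes at most $M^{-2d}(2\eta/\sin2\eta)^dF_n(a)$ to $\int\phi(\tilde q)$.

Elsewhere some $x_i\ge\eta^2/(4M^2)$. Using $\phi(\tilde q)\le a^2\prod_i\Psi(x_i)^2/4$, the contribution is at most
$$\frac{a^2d}{4}\Big(\frac2{J^2}\Big)^{d-1}\frac{4M^2}{\eta^2J^4}\le C_\eta M^{-2d}n^{-2d-2}.$$

As $M$ varies, the degrees $M(n+d\lceil\eta n\rceil)$ form an arithmetic progression, and $F_N(a)$ is nonincreasing in $N$. Therefore
$$\limsup_{N\to\infty}N^{2d}F_N(a)\le(n+d\lceil\eta n\rceil)^{2d}\Big[\Big(\frac{2\eta}{\sin2\eta}\Big)^dF_n(a)+C_\eta n^{-2d-2}\Big].$$
Let $n\to\infty$ along a subsequence attaining the lower limit of $n^{2d}F_n(a)$, and then let $\eta\to0$.

**(d)** We use the Remez inequality of Brudnyi and Ganzburg (1973). It states that if $q\in\mathcal P_n$ and $\mu(|q|>1)\le\tau^d<1$, then
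$$\|q\|_\infty\le T_n\Big(\frac{1+\tau}{1-\tau}\Big)\le\Big(\frac{1+\sqrt\tau}{1-\sqrt\tau}\Big)^n,$$
where $T_n$ is the Chebyshev polynomial.

Suppose that (d) fails. Along a subsequence there are then $q\in\mathcal P_n$ and $x\in S_\rho$ with $|q(x)|\ge a$ and $\int\phi(q)=O(n^{-2d})$. We may take $\tau=O(n^{-2})$, so $\|q\|_\infty=O(1)$.

Markov's polynomial inequality bounds every partial derivative of $q$ by $Cn^2$. In a coordinate with $x_i\in[\rho,1-\rho]$, Bernstein's inequality improves this to $Cn$ near $x$. Thus $|q|\ge a/2$ on a box of volume $cn^{-1}n^{-2(d-1)}$. This gives $\int\phi(q)\ge cn^{1-2d}$, a contradiction. ∎

### Proof of Lemma 3

Let $\bar\ell$ be the largest permitted length scale. Let $H_\circ$ be the RKHS of $c\,e^{-\|x-y\|^2/(2\bar\ell^2)}$, with $c$ so small that its spectral density lies below that of every permitted kernel. Then $\|u\|_H\le\|u\|_\circ$ for every permitted untruncated RKHS $H$. Each truncated space is a subspace of such an $H$, with the same norm.

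**(a)** Each $u\in H$ can be written as $u(x)=\ell_0\,\mathrm{Re}\,E[\psi(\omega)e^{i\omega\cdot x}]$, where $\omega\sim N(0,\mathrm{diag}(\ell_i^{-2}))$ and $E|\psi|^2=\|u\|_H^2$. Truncate the exponential series at degree $n$. By Cauchy–Schwarz, the error is at most
$$\ell_0\|u\|_H\frac{(E|\omega\cdot x|^{2n+2})^{1/2}}{(n+1)!}\le\frac{C^{n+1}\|u\|_H}{\sqrt{(n+1)!}}.$$

**(b)** Write $q=\sum_jq_jx^j$ in multi-index notation. Expanding $e^{x\cdot y/\bar\ell^2}$ in the kernel gives
$$\|q\chi\|_\circ^2\le C\sum_jq_j^2\,j!\,\bar\ell^{2|j|}.$$
Here $j!\le n!$. The Legendre coefficients of $q$ are at most $\|q\|_\infty$, and Legendre products of degree at most $n$ have monomial coefficients at most $e^{Cn}$. Hence $|q_j|\le e^{Cn}\|q\|_\infty$, and (b) follows.

**(c)** Without truncation, take $u'=u$. Otherwise let $u'$ be the projection of $u$ onto the first $m_t$ eigenfunctions, which is orthogonal in both $H$ and $L^2$.

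Put $n=\lceil5L_t\rceil$ and $\tau=e^{Cn}(n!)^{-1/2}=t^{-5/2+o(1)}$. For large $t$ we have $\dim\mathcal P_n\le m_t$. So some nonzero $v$ in the span of the first $m_t+1$ eigenfunctions is $L^2$-orthogonal to $\mathcal P_n$. By the proof of (a), the Mercer eigenvalue $\lambda_{m_t+1}$ satisfies
$$\sqrt{\lambda_{m_t+1}}\,\|v\|_H\le\|v\|_2\le\tau\|v\|_H .$$
It follows that $\|u-u'\|_2\le\tau\|u\|_\circ$. Approximating $u-u'$ by a polynomial as in (a) and applying Lemma 2(b), we get
$$\|u-u'\|_\infty\le Cn^d\tau\|u\|_\circ\le t^{-2}\|u\|_\circ .\qquad∎$$

### Proof of Lemma 4

If $\|u\|_H\le1$, then $u$ is bounded and $\gamma$-Hölder with fixed constants. Hence $\|u\|_2^2\ge c\|u\|_\infty^{2+d/\gamma}$, which gives the upper bound on $v_t$. Testing with one fixed $u\ne0$ gives $v_t\ge1/(C+\xi t)$, which is at least $1/t$ for large $t$.

Take a net with at most $t^C$ points and mesh $1/t$ in the metric $\|k(x,\cdot)-k(y,\cdot)\|_H$. Let $V$ be the span of the functions $k(x,\cdot)$ over this net. The projection $u_V$ of $u\in H$ agrees with $u$ on the net, so $\|u-u_V\|_\infty\le\|u\|_H/t$.

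Equip $V$ with the squared norm $|u|^2=\|u\|_H^2+\xi t\|u\|_2^2$. Consider the independent quadratic forms
$$X_i(u)=\|u\|_H^2/t+b_iu(z_i)^2,\qquad i\le t .$$
They satisfy $0\preceq X_i\preceq2v_tI$ and $\sum_iEX_i=I$. For independent matrices with $0\preceq X_i\preceq RI$ and $\sum_iEX_i=I$, the matrix Chernoff bound (Tropp, 2012) gives
$$P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac12\Big)\le(\dim V)\,e^{-1/(8R)}.$$

Outside this event, $|u|^2\le2\|u\|_t^2$ on $V$. Any $u\in H$ with $\|u\|_t\le1$ has $\|u_V\|_t\le1+t^{-1/2}$. So for large $t$,
$$\|u\|_\infty\le\sqrt{2v_t}\,(1+t^{-1/2})+1/t\le2\sqrt{v_t}.$$
Now apply (3). ∎

### Proof of Lemma 5

Let $S$ be $\mathcal X$ or $S_\rho$, and put $s=\max_Ss_t$. Fix $\eta\in(0,1)$ and $0<a'<a''<a$. Set $n=\lceil(1+\eta)L_t\rceil$ and $\tau=t^{-\eta/3}$, so that $t\tau=o(r_t)$.

By Lemma 3(a), for large $t$ every $u$ with $\|u\|_t\le\sqrt t$ is within $\tau/2$ of a polynomial in $\mathcal P_n$ of uniform norm at most $C\sqrt t$. Let $\mathcal N$ be a deterministic $\tau/2$-net of these polynomials with $\log|\mathcal N|=O(n^d\log t)=o(r_t)$. For each such $u$ there is then $q\in\mathcal N$ with
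$$\|u-q\|_\infty\le\tau,\qquad\sum_{i\le t}q(w_i)^2\le\|u\|_t^2+3t\tau.\tag{13}$$

*Step 1: the uniform queries.* Let $\mathcal N'=\{q\in\mathcal N:\max_S|q|\ge a'\}$, and define $R\ge0$ by
$$R^2=\min\Big\{t,\ \min_{q\in\mathcal N'}\Big(\sum_{i\le t}b_iq(z_i)^2-3t\tau\Big)_+\Big\}.$$
This depends only on $(b,z)=(b_i,z_i)_{i\le t}$. By (3), $a''/s=\inf\{\|u\|_t:\max_S|u|\ge a''\}$. So (13) gives $a''/s\ge R$ for large $t$. By independence,
$$Ee^{-R^2/4}\le e^{-t/4}+e^{t\tau}\sum_{q\in\mathcal N'}\exp\Big(-\xi't\int\phi(q)\Big).$$

*Step 2: the noise.* Put
$$N=\min\Big\{\sqrt t,\ \sup_{\|u\|_t\le1}\sum_{i\le t}\zeta_iu(w_i)\Big\}.$$
If $N\ge r$, some $u$ has $\|u\|_t\le r\le\sqrt t$ and $\sum_i\zeta_iu(w_i)\ge r^2$. A union bound over signs shows that $\sum_i|\zeta_i|\le2t$ except with probability $2^te^{-2t}\le e^{-t}$. When both events hold, (13) yields $q\in\mathcal N$ with
$$\sum_{i\le t}\big(\zeta_iq(w_i)-q(w_i)^2/2\big)\ge r^2/2-4t\tau .$$
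For fixed $q$, the exponential of the left side has mean one given $(b,z)$, because $w_i$ is chosen before $\zeta_i$ is drawn. Hence, for $0\le r\le\sqrt t$,
$$P(N\ge r\mid b,z)\le(|\mathcal N|e^{4t\tau}+1)e^{-r^2/2}.$$
Integration gives $E[e^{N^2/2}\mid b,z]\le e^{o(r_t)}$.

*Step 3: the posterior mean.* Put $B^2=4r_t/L_t$. By the hypothesis on $h$ and Lemma 3(c), there is $h_0\in H_t$ with $\|h_0\|_{H_t}^2+t\|h-h_0\|_\infty^2\le B^2$. By (3),
$$\langle\hat f_t-h_0,u\rangle_t=-\langle h_0,u\rangle_{H_t}+\sum_i(h-h_0)(w_i)u(w_i)+\sum_i\zeta_iu(w_i).$$
If $N<\sqrt t$, this gives $\|\hat f_t-h_0\|_t\le B+N$. Therefore $|\hat f_t-h|\le(B+N)s+B/\sqrt t$ on $S$, and $B/\sqrt t\to0$.

*Step 4: the posterior draw.* By Lemma 1 and Steps 1 and 3, for large $t$,
$$P\big(\sup_S|g_t-h|\ge a\mid\mathcal F_t\big)\le t^C\exp\big(-\tfrac12(R-B-N)_+^2\big)+e^{-t}.\tag{14}$$
The bound is trivial if $R\le B+N$, which includes the case $N=\sqrt t$. Moreover,
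$$\tfrac12(R-B-N)_+^2+\tfrac12N^2\ge\tfrac14(R-B)_+^2\ge\tfrac{1-\eta}4R^2-B^2/\eta .$$
Take expectations in (14), first given $(b,z)$. Step 2 and Jensen's inequality give
$$P\big(\sup_S|g_t-h|\ge a\big)\le e^{o(r_t)}\big(Ee^{-R^2/4}\big)^{1-\eta}+e^{-t}.$$

For $S=\mathcal X$, every $q\in\mathcal N'$ has $\int\phi(q)\ge F_n(a')$. By Step 1, the upper limit in the lemma is at most $-(1-\eta)(1+\eta)^{-2d}\xi'\kappa_d(a')$. Let $\eta\to0$ and $a'\uparrow a$. For $S=S_\rho$, use Lemma 2(d) instead. All the bounds are uniform in $h$ and in the law of $(b_i,z_i)$. ∎

### Proof of Lemma 6

Fix a rational $v$, an integer $\theta\ge1$, and $h$ in a countable dense subset of $C(\mathcal X)$. Put
$$c_i=b_i(h(z_i)-v)_+,\qquad r^2=\sum_{i\le t}c_i^2,\qquad X(g)=\sum_{i\le t}c_i(g(z_i)-v).$$
Under $\Pi_t$, the variable $X$ is Gaussian with some mean $M$. Its variance is at most $r^2$, because $|\sum_ic_iu(z_i)|\le r\|u\|_t$.

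If $g\le v$ everywhere, then $X(g)\le0$. If $g\ge h$ everywhere, then $X(g)\ge r^2$. With $\lambda=1/(1+\theta)$, Chernoff's bound gives
$$\Pi_t(g\le v)\le e^{-\lambda M+\lambda^2r^2/2},\qquad\Pi_t(g\ge h)\le e^{\theta\lambda(M-r^2)+\theta^2\lambda^2r^2/2}.$$
Hence $\Pi_t(g\le v)^\theta\,\Pi_t(g\ge h)\le e^{-\theta r^2/(2+2\theta)}$. Since $\Pi_t$ is the conditional law of $f$,
$$\mathbb E\big[\Pi_t(g\le v)^\theta\,\mathbf 1\{f\ge h\}\big]\le\exp\Big(-\xi t\int\big(1-e^{-\theta(h-v)_+^2/(2+2\theta)}\big)\Big).$$

Apply (6) to these countably many sequences, and then Markov's inequality. For a given $f$, let $h\to f$ uniformly from below, $v\downarrow f^*-a$ and $\theta\to\infty$. ∎

### Proof of Lemma 7

Let $0<\tau\le1/2$. Every round counted in the lemma is of at least one of the following types:

1. $s_j(x^j)\le\tau$ and $g_j(x^j)-\hat f_j(x^j)\ge a/2$;
2. $s_j(x^j)>\tau$;
3. $\hat f_j(x^j)-f(x^j)\ge a/2$.

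For each type we bound the probability that it occurs at least $\rho t/3$ times.

*Type 1.* Apply Lemma 1 on the set $\{s_j\le\tau\}$. Given $\mathcal F_j$, the probability of this type is at most $C\tau\sqrt{\log(1/\tau)}/a$. Fix $\tau$ so small that (5) gives the bound $e^{-t}$.

*Type 2.* Cover $\mathcal X$ by finitely many cells on each of which every $u$ with $\|u\|_H\le1$ varies by at most $\tau/2$. Once a cell holds $4/\tau^2$ queries, every $u$ with $\|u\|_j\le1$ has $|u|\le\tau/2$ at one of them. Then $s_j\le\tau$ on the whole cell.

Thus at most $M=M(\tau)$ rounds of this type have $b_{j+1}=0$. The type is determined before $b_{j+1}$ is drawn. So the probability is at most $(t+1)^M\xi^{\rho t/3-M}$.

*Type 3.* We use the square root of the marginal likelihood ratio, as in Walker (2004). Let $N_t$ count the rounds $j<t$ of this type, and put
$$\mathcal L_t(g)=\exp\sum_{i\le t}\Big(\zeta_i(g-f)(w_i)-\tfrac12(g-f)(w_i)^2\Big),\qquad Z_t=\int\mathcal L_t\,d\Pi .$$
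Then $Z_{j+1}/Z_j$ is the ratio of the predictive density of $y_{j+1}$ to its true density. At a query $w$, the Hellinger affinity of these two Gaussian densities is at most
$$\exp\Big(-\frac{(\hat f_j-f)(w)^2}{4(2+s_j(w)^2)}\Big).$$
So $E_f[(Z_{j+1}/Z_j)^{1/2}\mid\mathcal F_j,g_j]\le1$ in every round. In a round of type 3 it is at most $\xi+(1-\xi)e^{-ca^2}\le e^{-c'a^2}$, where $c'>0$ depends only on $\xi$ and $k$. Consequently
$$E_f\big[Z_t^{1/2}e^{c'a^2N_t}\big]\le1 .$$

Let $\mathcal B$ be the uniform ball of radius $\eta$ around $f$, and suppose first that $\Pi(\mathcal B)>0$ for every $\eta$. For $g\in\mathcal B$, successive conditioning gives $E_f\mathcal L_t(g)^{-1/2}\le e^{3t\eta^2/8}$. By Jensen's inequality, $E_fZ_t^{-1/2}\le\Pi(\mathcal B)^{-1/2}e^{3t\eta^2/8}$. Since $\eta$ is arbitrary, $E_fZ_t^{-1/2}\le e^{o(t)}$. Cauchy–Schwarz now gives $E_fe^{c'a^2N_t/2}\le e^{o(t)}$, and hence
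$$P_f(N_t\ge\rho t/3)\le e^{-c'a^2\rho t/6+o(t)}.$$

The condition $\Pi(\mathcal B)>0$ holds for every continuous $f$ when $k$ is universal. Lemma 7 is to be read under this hypothesis of Theorem 3, which is the only place it is used. The three bounds prove the lemma with
$$c_0=\min\big\{1,\ \tfrac\rho3\log(1/\xi),\ c'\rho/6\big\}.\qquad∎$$
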